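\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{\bf Approximate Controllability of the Heat Equation for Almost Every Interior Memory Kernel:\\ a Threshold at Gevrey Order $1+1/d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation in a smooth bounded domain of $\R^d$, with a memory term $\int_0^t b(t,s,x)y(s,x)\,ds$ and a control acting in an open set $\omega$. The kernel is smooth, has Gevrey order $\sigma>1$ in $x$, and vanishes outside a relatively compact open set $\cO$. ``Almost every'' is meant in the sense of prevalence.

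If $\sigma>1+1/d$, then for almost every kernel approximate controllability fails at every time, from every $\omega$ whose closure does not contain $\cO$. The reason is that in $\cO\setminus\overline\omega$ one snapshot of a solution starting from rest locally bounds its whole past. If $\sigma<1+1/d$, then at a prescribed time almost every kernel gives approximate controllability from every nonempty $\omega$. Moreover, bounded targets of frequency $k$ supported in $\cO$ are reached to a fixed accuracy at cost $\exp(Ck^{1/\sigma})$. For targets away from $\omega$ this exponent is optimal, and without memory the cost is at least $\exp(ck)$.

Failure is also proved for almost every $C^\infty$ kernel, with general second-order operators present in the equation, and for almost every $C^\infty$ convolution kernel $m(t-s,x)$ in the heat equation. The critical order $\sigma=1+1/d$ is left open.
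\end{abstract}

\section{Introduction}

Consider the controlled parabolic integro-differential equation
\begin{equation}\label{eq}
\begin{aligned}
&y_t+Ay=\int_0^t\big(B(t,s)+b(t,s,x)\big)y(s)\,ds+1_\omega u &&\text{in }(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0 .
\end{aligned}
\end{equation}
Here $\Omega\subset\R^d$, $d\ge1$, is a bounded connected open set with smooth boundary, and $\omega\subset\Omega$ is open and nonempty. The operator $A$ is elliptic of second order, $B(t,s)$ is a differential operator of order at most two, and $b$ is a scalar kernel. All functions are real. The main example is $A=-\Delta$, $B=0$. Kernels that depend on $x$ describe heterogeneous materials with memory, and dependence on $t$ and $s$ separately allows for aging.

For kernels that depend on $t-s$ alone, memory does not harm approximate controllability. Barbu and Iannelli \cite{BI} proved this for a class of completely monotone kernels multiplying $\Delta y$, and Halanay and Pandolfi \cite{HP} for all $C^1$ kernels. Null controllability is usually lost; see \cite{GI,HP}, and \cite{WZZ} for the observability of equations with analytic kernels. Much less is known when the kernel depends on $x$. Souza and Vanlaere \cite{SV} recently disproved null controllability for smooth $b(t,s,x)$ under nonvanishing conditions, and they review the few earlier results in this setting. Kumar, Pani and Joshi \cite{KPJ} asserted that approximate controllability passes from the memoryless equation to (\ref{eq}) for every smooth memory operator, and on this basis they computed controls of least norm by penalization. Their argument has a gap (Remark \ref{gap}). Without memory, the cost of approximate controllability is known to be exponential; see Fern\'andez-Cara and Zuazua \cite{FZ} and Koch, R\"uland and Salo \cite{KRS}. The present article determines what happens for a typical kernel.

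By linearity we take $y_0=0$, and we write $y_u$ for the solution. Unmarked norms are $L^2$ norms. For a target $z\in L^2(\Omega)$ and $\delta>0$, the admissible controls and the cost are
$$U_\delta(z)=\{u\in L^2((0,T)\times\omega):\|y_u(T)-z\|\le\delta\},\qquad \cC_\delta(z)=\inf_{u\in U_\delta(z)}\|u\|\in[0,\infty].$$

\begin{definition}
Problem (\ref{eq}) is approximately controllable at time $T'\in(0,T]$ if the space $\mathcal R_{T'}$ of all states $y_u(T')$ is dense in $L^2(\Omega)$.
\end{definition}

Fix a nonempty open set $\cO\subset\Omega$ and a number $\varrho>0$. For $\sigma>1$, let $\cG^\sigma(\cO)$ be the Fr\'echet space of kernels $b\in C^\infty([0,T]^2\times\R^d)$ that vanish for $x\notin\cO$ and satisfy
$$|b|_{i,j}=\sup_{\alpha}\frac{\|\partial_t^i\partial_s^j\partial_x^\alpha b\|_\infty}{\varrho^{|\alpha|}(|\alpha|!)^\sigma}<\infty\qquad\text{for all }i,j\ge0.$$
We use the notion of prevalence of Hunt, Sauer and Yorke \cite{HSY}.

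\begin{definition}
A property holds for almost every element of a Fr\'echet space $\cG$ if it holds on a Borel set $S$ for which there is a compactly supported probability measure $\mathbb P$ on $\cG$ with $\mathbb P\{\beta:b^0+\beta\in S\}=1$ for every $b^0\in\cG$.
\end{definition}
Such sets are dense, and a countable intersection of them is again such a set. In finite dimensions they are the Borel sets of full Lebesgue measure \cite{HSY}.

\medskip\noindent{\bf Main Problem.} For almost every kernel $b$,
\begin{itemize}
\item[(i)] decide whether all the sets $U_\delta(z)$ are nonempty;
\item[(ii)] if they are, find the size of the least-norm control.
\end{itemize}
This is the problem of \cite{KPJ}, posed for a typical kernel. Our answers are as follows.
\begin{itemize}
\item Let $\sigma>1+1/d$, and let $A,B$ be in divergence form with bounded coefficients. For almost every $b\in\cG^\sigma(\cO)$, the closure of $\mathcal R_{T'}$ has infinite codimension for all $T'$ and all $\omega$ with $\cO\not\subset\overline\omega$. The same holds, with $\cO=\Omega$, for almost every $C^\infty$ kernel (Theorem \ref{neg}). For $A=-\Delta$, $B=0$ it also holds for almost every $C^\infty$ convolution kernel (Theorem \ref{conv}).
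\item Let $1<\sigma<1+1/d$, $A=-\Delta$, $B=0$ and $\overline\cO\subset\Omega$. For almost every $b\in\cG^\sigma(\cO)$, the problem is approximately controllable at time $T$ from every $\omega$. For fixed $\delta$, targets that vanish outside $\cO$ and satisfy $|z|\le1$, $\|\nabla z\|\le k$ cost at most $\exp(Ck^{1/\sigma})$ (Theorem \ref{pos}). If $\cO\not\subset\overline\omega$, this exponent is optimal, and the memoryless equation needs $\exp(ck)$ for some of these targets (Theorem \ref{app}).
\end{itemize}
Thus an arbitrarily small memory term can make control exponentially cheaper or make it impossible, according to its regularity in space.

A rough count explains the threshold. Controls of size $e^L$ can send about $L^{d+1}$ independent histories into a distant region. A kernel of Gevrey order $\sigma$ has about $L^{\sigma d}$ spatial modes above the level $e^{-L}$, and it writes the history into these modes of the final state. If $\sigma d<d+1$, there are enough histories to prescribe the modes. If $\sigma d>d+1$, the modes determine the history.

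Several tools are borrowed. Iterated Caccioppoli inequalities were used to compress spaces of solutions by Bebendorf and Hackbusch \cite{BH} and in \cite{KRS}; see \cite{SS,HMP} for related local approximation results. Lemma \ref{cover} is a version that counts only the places where a solution is not small. The combination of nets with small-ball probabilities is standard for random matrices \cite{LPRT}. The Carleman weight in Lemma \ref{carl} goes back to Protter \cite{Pr}, and Lemma \ref{div} uses a determinant bound of Szeg\H{o} type.

The paper is organized as follows. Section 2 contains the energy estimate and the construction of random kernels. Section 3 proves the negative results, and Section 4 constructs the controls. Section 5 applies both to oscillating targets and to the penalty method.

\section{Energy estimates and random kernels}

We always assume (A1) and (A2). Assumption (A3) is made only where stated.
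\begin{description}
\item[(A1)] $A=-\operatorname{div}(a^{(2)}(x)\nabla)+a^{(0)}(x)$ has bounded measurable coefficients, and $a^{(2)}$ is symmetric and uniformly positive definite.
\item[(A2)] $B(t,s)=-\operatorname{div}(b^{(2)}\nabla)+b^{(1)}\cdot\nabla+b^{(0)}$ has coefficients that are bounded measurable functions of $(t,s,x)$.
\item[(A3)] $A=-\Delta$, $B=0$ and $\overline\cO\subset\Omega$.
\end{description}
After a translation and a parabolic dilation we may suppose that $\overline\Omega\subset(0,1)^d$. Constants $C,c>0$ may depend on the fixed data. They are uniform for $b$ in a bounded set and do not depend on the large parameters $N,L$. Inequalities involving these parameters are claimed for all sufficiently large values.

Set
$$P_by=y_t+Ay-\int_0^t\big(B(t,s)+b(t,s,\cdot)\big)y(s)\,ds,$$
$$\cW=\{y\in L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)):y(0)=0\}.$$
By the energy method, $P_b$ is an isomorphism from $\cW$ onto $L^2(0,T;H^{-1}(\Omega))$. Its inverse depends continuously in norm on $b\in L^\infty$. For open $D\subset\Omega$ put
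$$\|y\|_{D,\tau}^2=\sup_{t\le\tau}\|y(t)\|^2_{L^2(D)}+\|\nabla y\|^2_{L^2((0,\tau)\times D)}.$$
We write $Q_r$ for concentric open cubes of half-side $r$, and $\|y\|_{r,\tau}=\|y\|_{Q_r,\tau}$. If $P_by=F$ in $(0,\tau)\times Q_r$, then in this cylinder
\begin{equation}\label{flux}
y_t=\operatorname{div}G+G_0+F,\qquad \|G\|+\|G_0\|\le C\|y\|_{r,\tau}.
\end{equation}

\begin{lemma}\label{cacc}
If $y\in\cW$, $Q_{r+h}\subset\Omega$ and $P_by=F$ in $(0,\tau)\times Q_{r+h}$, then
$$\|y\|_{r,\tau}\le Ch^{-1}\|y\|_{L^2((0,\tau)\times(Q_{r+h}\setminus Q_r))}+C\|F\|_{L^1(0,\tau;L^2(Q_{r+h}))}.$$
\end{lemma}
\begin{proof}
Let $0\le\phi\le1$ equal $1$ on $Q_r$ and vanish outside $Q_{r+h}$, with $|\nabla\phi|\le C/h$. Test the equation with $\phi^2y$, and put $X^2=\|\phi\nabla y\|^2+\|\phi y\|^2$. The memory term is at most
$$C\big(X(t)+\|y(t)\nabla\phi\|\big)\int_0^tX(s)\,ds.$$
Hence, for small $c$, the function $\Phi(t)=\|\phi y(t)\|^2+c\int_0^tX^2$ satisfies
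$$\Phi'\le C\Phi+C\|y\nabla\phi\|^2+2\|\phi F\|\Phi^{1/2}.$$
Gronwall's lemma gives the result.
\end{proof}

Fix $0\le\psi\in C_c^\infty(0,1)$ with $\int\psi=1$. Given a large $N$ and an integer $n\le N^2T$, define the vector of \emph{time samples} $Y=(Y_1,\dots,Y_n)$ of $y$ by
\begin{equation}\label{samples}
Y_\nu(x)=\int\psi_\nu(s)y(s,x)\,ds,\qquad \psi_\nu(s)=N\psi(N^2s-\nu+1).
\end{equation}
Then $NY_\nu$ is a weighted average of $y$ over $I_\nu=((\nu-1)N^{-2},\nu N^{-2})$, and $|Y(x)|\le C\|y(\cdot,x)\|_{L^2(0,nN^{-2})}$. The samples of $\tilde y$ and $w$ are denoted by $\tilde Y$ and $W$.

Let $\cT_k\subset L^2((0,1)^d)$ consist of the real $1$-periodic trigonometric polynomials of degree at most $k$ in each variable. Every orthonormal basis $(v_i)$ of $\cT_k$ satisfies
\begin{equation}\label{christ}
\sum_iv_i(x)^2=d_k:=(2k+1)^d\qquad\text{for all }x.
\end{equation}
A \emph{Gevrey cutoff} is a compactly supported function of some Gevrey order in $(1,\sigma)$. A \emph{block} is a random kernel
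\begin{equation}\label{block}
\beta(t,s,x)=a\,\chi(t)\zeta(x)\sum_{\nu=1}^ng_\nu(x)\psi_\nu(s).
\end{equation}
Here $a>0$, $\zeta$ is a Gevrey cutoff supported in $\cO$, $\chi$ is smooth and supported in $\{t>nN^{-2}\}$, and $g$ is uniformly distributed in the unit ball of $\cT_k^n$. The block contributes the term $a\chi\zeta\,g\cdot Y$ to the equation. Bernstein's inequality, the bound $x^l/l!^\sigma\le\exp(\sigma x^{1/\sigma})$ and Leibniz's rule give
\begin{equation}\label{semi}
|\beta|_{i,j}\le C_j\,a\,\|\chi^{(i)}\|_\infty N^{2j+1}\exp(C_*k^{1/\sigma}),
\end{equation}
where $C_*$ does not depend on $i,j$.

Our measures $\mathbb P$ are laws of sums of independent finite-dimensional random kernels. The sums converge absolutely and uniformly in each seminorm, so the laws have compact support. The events below are projections of Borel sets in Polish spaces. They are therefore universally measurable, and we may estimate their probabilities by fixing all summands but one. Finally, the properties proved in (\ref{cubes}) and Lemma \ref{reach} are closed conditions on $b$ once their constants are fixed. This follows from the continuity of $P_b^{-1}$ and, for the latter, from weak compactness of bounded sets of controls. So these properties define Borel sets.

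\begin{lemma}\label{small}
Let $g$ be uniform in the unit ball of $\R^p$. Let $S$ be a linear map from $\R^p$ to a Hilbert space, with at least $m$ singular values not smaller than $s>0$. Then, for every vector $v$ and every $r>0$,
$$\mathbb P\{\|Sg-v\|\le r\}\le(2\sqrt p\,r/s)^m.$$
\end{lemma}
\begin{proof}
The event confines $m$ orthonormal coordinates of $g$ to intervals of length $2r/s$. If $V_p$ is the volume of the unit ball, then $V_p/V_{p-1}=\int_{-1}^1(1-x^2)^{(p-1)/2}dx\ge p^{-1/2}$. So the joint density of these coordinates is at most $V_{p-m}/V_p\le p^{m/2}$.
\end{proof}

\section{Failure of approximate controllability}

Fix a cube $Q_{2R}\Subset\cO$, where $R$ is a dyadic rational. In this section $N$ is a large power of $2$, and all radii are multiples of $1/N$ in $[R,2R]$. We divide $Q_{2R}$ into \emph{cells}, which are cubes of side $1/N$. The mean of $Y$ over a cell $q$ is denoted by $Y_q$. We call $q$ \emph{$\eta$-active} for $y$ if $|Y|>\eta$ on at least a quarter of $q$. In the next two lemmas $\tau\le T$, and the number $n\ge0$ of samples satisfies $nN^{-2}\le\tau\le(n+2)N^{-2}$.

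\begin{lemma}\label{layer}
There is an integer $K$, independent of $N$ and $\tau$, such that the following holds with $h=K/N$. Let $w\in\cW$ satisfy $P_bw=F$ in $(0,\tau)\times Q_{r+h}$, with $\|F\|\le\eta$ there. Let $E$ be a set of cells in the shell $S=Q_{r+h}\setminus Q_r$. Suppose that $|W|\le\eta$ on at least half of each remaining cell of $S$. Then
$$\|w\|_{r,\tau}\le\tfrac14\|w\|_{r+h,\tau}+CN\Big(\eta+\max_{q\in E}|W_q|\Big),$$
where an empty maximum is zero.
\end{lemma}
\begin{proof}
Let $\bar w(t)$ be the average of $w(t)$ against a smooth bump of integral one scaled to the cell $q$. Use Poincar\'e's inequality in $x$ for $w-\bar w$. Use it in $t$ for $\bar w$, whose derivative is given by (\ref{flux}). This yields a number $c_{\nu q}$ such that, in $L^2(I_\nu\times q)$,
$$\|w-c_{\nu q}\|\le CN^{-1}\big(\|\nabla w\|+\|G\|+\|G_0\|+\|F\|\big).$$
The same bound holds for the time average $NW_\nu-c_{\nu q}$, and hence for $w-NW_\nu$. The remaining interval $(nN^{-2},\tau)$ has length at most $2N^{-2}$. Summing squares, we obtain
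$$\|w\|_{L^2((0,\tau)\times S)}\le CN^{-1}\|w\|_{r+h,\tau}+C\eta+\|W\|_{L^2(S)}.$$
On each cell $q$ of $S$, Poincar\'e's inequality and the hypothesis give
$$\|W\|_{L^2(q)}\le CN^{-1}\|\nabla W\|_{L^2(q)}+C|q|^{1/2}\Big(\eta+\max_{q'\in E}|W_{q'}|\Big),$$
with constants independent of $n$. Also $\|\nabla W\|_{L^2(S)}\le C\|w\|_{r+h,\tau}$. Insert these bounds in Lemma \ref{cacc}. The coefficient of $\|w\|_{r+h,\tau}$ is $C/K$, which is at most $1/4$ for large $K$.
\end{proof}

We keep this value of $h$ for the rest of the section.

\begin{lemma}\label{cover}
Let $E$ be a set of cells and $M\ge1$ an integer. Consider a family of functions $y\in\cW$ with
$$\|y\|_{r+Mh,\tau}\le1,\qquad\|P_by\|_{L^2((0,\tau)\times Q_{r+Mh})}\le\eta,$$
all of whose $\eta$-active cells in $Q_{r+Mh}$ belong to $E$. The family splits into at most $\exp(CN^2\,\#E\,\log N)$ classes, within each of which
$$\|y-\tilde y\|_{r,\tau}\le2^{1-M}+CN\eta.$$
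If $E=\emptyset$, the same bound holds for $\|y\|_{r,\tau}$.
\end{lemma}
\begin{proof}
We move inwards one shell at a time. Suppose that a class has diameter at most $\mathsf d$ for $\|\cdot\|_{\rho+h,\tau}$. For a cell $q\in E$ in $Q_{\rho+h}\setminus Q_\rho$, each of the $n\le TN^2$ coordinates of $Y_q$ varies over the class in an interval of length $CN^{d/2}\mathsf d$. Cut each interval into $N^C$ equal parts and split the class accordingly.

Apply Lemma \ref{layer}, with $2\eta$ in place of $\eta$, to the difference of two members of a new class. If the cutting is fine enough, the term containing the maximum is at most $\mathsf d/4$. The new class then has diameter at most $\mathsf d/2+CN\eta$ for $\|\cdot\|_{\rho,\tau}$. We start with $\mathsf d=2$, and each cell of $E$ is used at most once. This proves the first assertion. For the second, add $0$ to the family.
\end{proof}

Now let $\sigma>1+1/d$. Choose $\theta\in(0,1)$ and an integer $J\ge1$ such that
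\begin{equation}\label{exponent}
(\sigma\theta-1)d+\theta>2+d/J.
\end{equation}
For each $N$ define
$$k=\lceil N^{\sigma\theta}\rceil,\qquad\eta_j=\exp(-N^\theta\log^jN),\qquad\epsilon_j=\eta_j^8,\qquad a_j=\eta_{j+1}^{1/2}.$$
Fix a Gevrey cutoff $\zeta$ supported in $\cO$ and equal to $1$ on $Q_{2R}$. For every $N$, every $0\le j<J$, and all integers $\mu,n\ge1$ with $nN^{-2}\le\mu\epsilon_j\le T$, take an independent block (\ref{block}) with
$$a=a_j,\qquad\chi(t)=\epsilon_j^{-1}\psi(t/\epsilon_j-\mu).$$
By (\ref{semi}), any given seminorm, summed over the blocks with given $N$ and $j$, is at most $a_j\eta_j^{-C}=\eta_j^{(\log N)/2-C}$. So the sum $\beta$ of all blocks converges in $\cG^\sigma(\cO)$. Put
$$M=\lceil\log_2(1/\eta_J)\rceil,\qquad H=(3J+1)Mh.$$

\begin{lemma}\label{step}
Let $b=b^0+\beta$, where $b^0$ is any bounded kernel. Almost surely, for all large $N$,
\begin{equation}\label{onestep}
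\|y\|_{r,T'}\le\eta_0^{1/2}\|y\|_{r+H,T'}+\eta_J^{-1}\|y(T')\|_{L^2(Q_{2R})}
\end{equation}
for all $T'\in(0,T]$, all radii $R\le r\le2R-H$, and all $y\in\cW$ with $P_by=0$ in $(0,T')\times Q_{2R}$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to finitely many events.} If (\ref{onestep}) fails, then after scaling $y$ we have
$$\|y\|_{r+H,T'}\le1,\qquad\|y(T')\|_{L^2(Q_{2R})}\le\eta_J,\qquad\|y\|_{r,T'}>\eta_0^{1/2}.$$
Use $n=\max(\lfloor N^2T'\rfloor-1,0)$ samples. For $0\le j\le J$ put $r_j=r+(3j+1)Mh$, and let $E_j$ be the set of $\eta_j$-active cells in $Q_{r_j}$. The last assertion of Lemma \ref{cover} shows that $E_0\ne\emptyset$. In particular $n\ge1$. Since $E_0\subset\dots\subset E_J$ and $\#E_J\le N^d$, some $j<J$ satisfies
\begin{equation}\label{pigeon}
1\le\#E_j\le\#E_{j+1}\le N^{d/J}\#E_j.
\end{equation}
Round $T'$ down to a multiple $t_*$ of $\eta_J^2$. By (\ref{flux}),
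\begin{equation}\label{witness}
P_by=0\text{ in }(0,t_*)\times Q_{2R},\qquad\|y\|_{r_{j+1},t_*}\le1,\qquad\|y(t_*)\|_{H^{-1}(Q_{r_{j+1}})}\le C\eta_J.
\end{equation}
Fix data $(j,r,n,t_*,E_j,E_{j+1})$ that can arise in this way. Call $y$ a \emph{witness} if it satisfies (\ref{witness}) and has these two sets of active cells. We estimate the probability that a witness exists.

\emph{Step 2: comparison of two witnesses.} Write $a=a_j$, $\epsilon=\epsilon_j$, $\mu=\lfloor t_*/\epsilon\rfloor-1$ and $\tau=\mu\epsilon$. Then
$$\epsilon\le t_*-\tau<2\epsilon,\qquad nN^{-2}\le\tau\le(n+2)N^{-2}.$$
Fix all blocks except the one indexed by $(N,j,\mu,n)$. Let $g$ be its random coefficient, and let $b'$ be $b$ with this block removed. A witness satisfies
$$P_{b'}y=a\chi(t)\,g\cdot Y\quad\text{in }(0,t_*)\times Q_{2R},$$
where $\chi$ is supported in $(\tau,t_*)$ and has integral one. Thus, before time $\tau$, the equation does not depend on $g$.

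Choose one witness for each $g$ that has one. Lemma \ref{cover} divides these $g$ into at most $\exp(CN^2\#E_{j+1}\log N)$ classes. For two pairs $(g,y)$ and $(\tilde g,\tilde y)$ in one class, the difference $w=y-\tilde y$ satisfies
$$\|w\|_{r_j+2Mh,\tau}\le CN\eta_{j+1}=CNa^2.$$
Moreover $P_{b'}w=a\chi f$, where $f=g\cdot Y-\tilde g\cdot\tilde Y$ and $\|f\|_{H^1(Q_{r_{j+1}})}\le N^C$.

Apply Lemma \ref{cacc} up to time $t_*$, and split the time integral on its right side at $\tau$. For $\rho+h\le r_j+2Mh$ we get
$$\|w\|_{\rho,t_*}\le CN\sqrt\epsilon\,\|w\|_{\rho+h,t_*}+N^Ca.$$
Since $CN\sqrt\epsilon\le1/2$, iterating $M$ times gives $\|w\|_{r_j+Mh,t_*}\le N^Ca$. Now integrate (\ref{flux}) for $w$ over $(\tau,t_*)$. In $H^{-1}(Q_{r_j+Mh})$ this gives
$$a\|f\|_{H^{-1}}\le\|w(t_*)\|_{H^{-1}}+\|w(\tau)\|_{H^{-1}}+N^Ca\sqrt\epsilon\le N^Ca\sqrt\epsilon,$$
because $\eta_J\le a^2$ and $a\le\sqrt\epsilon$. Test $f$ with a cutoff times $f$, and use its $H^1$ bound. We find $\|f\|_{L^2(Q_{r_j})}\le N^C\epsilon^{1/4}=N^C\eta_j^2$. As $(g-\tilde g)\cdot\tilde Y=f-g\cdot W$, it follows that
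\begin{equation}\label{close}
\|(g-\tilde g)\cdot\tilde Y\|_{L^2(Q_{r_j})}\le N^C\eta_j^2.
\end{equation}

\emph{Step 3: each class has small probability.} Fix one pair $(\tilde g,\tilde y)$ in the class. The set $\Gamma=\{x\in Q_{r_j}:|\tilde Y(x)|>\eta_j\}$ has measure at least $\#E_jN^{-d}/4$. Define
$$S:\cT_k^n\to L^2(\Gamma),\qquad Sg=g\cdot\tilde Y/|\tilde Y|.$$
Its $nd_k$ singular values are at most $1$. By (\ref{christ}), their squares add up to $d_k|\Gamma|$. So at least $d_k|\Gamma|/2$ of them are not smaller than $(|\Gamma|/2n)^{1/2}\ge N^{-C}$. By (\ref{close}), every $g$ in the class satisfies $\|S(g-\tilde g)\|\le N^C\eta_j$. By Lemma \ref{small}, this inequality has probability at most
$$(N^C\eta_j)^{d_k|\Gamma|/2}\le\exp\big(-c\,\#E_j\,N^{(\sigma\theta-1)d+\theta}\big).$$

\emph{Step 4: summation.} There are at most $e^N$ choices of $(j,r,n,t_*)$. Given $\#E_j=l$, by (\ref{pigeon}) there are at most $\exp(ClN^{d/J}\log N)$ pairs $(E_j,E_{j+1})$. So the probability that (\ref{onestep}) fails at level $N$ is at most
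$$e^N\sum_{l\ge1}\exp\Big(ClN^{2+d/J}\log N-clN^{(\sigma\theta-1)d+\theta}\Big)\le e^{-N^2},$$
by (\ref{exponent}). The Borel--Cantelli lemma finishes the proof.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{neg}
Assume (A1), (A2) and $\sigma>1+1/d$. Almost every $b\in\cG^\sigma(\cO)$ has the following properties.
\begin{itemize}
\item[(i)] For all open sets $D'\Subset D\subset\cO$ there is $C$ such that
$$\|y\|_{D',T'}\le C\|y(T')\|_{L^2(D)}$$
whenever $T'\in(0,T]$, $y\in\cW$ and $P_by=0$ in $(0,T')\times D$.
\item[(ii)] Let $\cO\not\subset\overline\omega$ and $T'\in(0,T]$. Let $z_k\rightharpoonup0$ in $L^2(\Omega)$, with supports in a fixed compact subset of $\cO\setminus\overline\omega$. Then the orthogonal projections of $z_k$ onto $\overline{\mathcal R_{T'}}$ tend to zero in norm. In particular $\overline{\mathcal R_{T'}}$ has infinite codimension.
\end{itemize}
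The same holds, with $\cO=\Omega$, for almost every $b\in C^\infty([0,T]^2\times\overline\Omega)$.
\end{theorem}
\begin{proof}
Take $b$ satisfying the conclusion of Lemma \ref{step}. Start at $r=R$. For $N=N_0,2N_0,4N_0,\dots$ in turn, apply (\ref{onestep}) exactly $\ell_N=\lceil\log^{J+1}N\rceil$ times. The radius increases in total by at most $C\sum_NN^{\theta-1}\log^{2J+1}N$, which is less than $R$ if $N_0$ is large.

Let $r(N)$ be the radius at the start of stage $N$, and put $x_N=\eta_J(N)\|y\|_{r(N),T'}$. Since $\eta_0(N)^{\ell_N/2}\le\frac12\eta_J(2N)$, we have
$$x_N\le\tfrac12x_{2N}+2\|y(T')\|_{L^2(Q_{2R})}.$$
The sequence $x_N$ is bounded, so
\begin{equation}\label{cubes}
\|y\|_{R,T'}\le C\|y(T')\|_{L^2(Q_{2R})},\qquad C=4/\eta_J(N_0).
\end{equation}
The law of $\beta$ does not depend on $b^0$, and $b^0$ was any bounded kernel. Hence (\ref{cubes}) holds for almost every $b$ in either space; for $C^\infty$ use $\sigma=3$ and $\cO=\Omega$. Intersect over all cubes with rational centres and dyadic $R$. A finite covering of $\overline{D'}$ then gives (i).

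For (ii), consider the controlled solutions with $\|y_u(T')\|\le1$, and let $Q_{2r}\Subset\cO\setminus\overline\omega$ be any cube. By (i), these solutions are bounded for $\|\cdot\|_{2r,T'}$. By (\ref{flux}) and the Aubin--Lions lemma, they are precompact in $L^2((0,T')\times Q_{2r})$. By Lemma \ref{cacc}, their final states are precompact in $L^2(Q_r)$. Covering the supports by finitely many such $Q_r$, we get
$$\sup\{|\langle z_k,y_u(T')\rangle|:\|y_u(T')\|\le1\}\longrightarrow0.$$
This is the first assertion. If the codimension were finite, the projections onto $\mathcal R_{T'}^\perp$ would also tend to zero. That is impossible when the $z_k$ are orthonormal.
\end{proof}

The phenomenon does not depend on aging.

\begin{theorem}\label{conv}
Let $A=-\Delta$ and $B=0$. For almost every $m\in C^\infty([0,T]\times\overline\Omega)$, the kernel $b(t,s,x)=m(t-s,x)$ has properties (i) and (ii) of Theorem \ref{neg} with $\cO=\Omega$.
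\end{theorem}
\begin{proof}
It suffices to prove (\ref{cubes}). We may take $T'=T$, since a solution can be extended by zero to negative times and translated. Put
$$a=e^{-\log^2N},\qquad M=\lceil\log_2(1/a)\rceil,\qquad n=\lfloor N^2T\rfloor,\qquad k=N^{d+11}.$$
Divide $Q_{2R}$ into cubes $q_i=x_i+(0,1/k)^d$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $\int\phi^2=1$, and put $\phi_i(x)=\phi(k(x-x_i))$. Let $m=m^0+\sum_Nm_N$, where $m^0$ is any smooth kernel and
$$m_N(t,x)=a\sum_{i,\nu}g_{i\nu}\phi_i(x)\psi_\nu(T-t).$$
The vectors $g_i$ are independent and uniform in the unit ball of $\R^n$, and different levels $N$ are independent. The series converges in $C^\infty$. We claim that almost surely, for large $N$, all solutions in $(0,T)\times Q_{2R}$ satisfy
\begin{equation}\label{convstep}
\|y\|_{r,T}\le\tfrac12\|y\|_{r+3Mh,T}+a^{-2}\|y(T)\|_{L^2(Q_{2R})}.
\end{equation}
The preceding iteration, with $\ell_N=\lceil\log^3N\rceil$ and with $a^2$ in place of $\eta_J$, then gives (\ref{cubes}).

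If (\ref{convstep}) fails, there is a solution with $\|y\|_{r+3Mh,T}\le1$, $\|y(T)\|_{L^2(Q_{2R})}\le a^2$ and $\|y\|_{r,T}>1/2$. By Lemma \ref{cover}, it has an $N^{-2}$-active cell in $Q=Q_{r+Mh}$. Fix $r$ and $m'=m-m_N$, and choose one such solution for each $g$ that has one. Its equation is
$$y_t-\Delta y-m'*y=aF,\qquad F=\sum_{i,\nu}g_{i\nu}\phi_i\int_0^t\psi_\nu(T-t+s)y(s)\,ds.$$
On $(0,T)\times Q_{r+3Mh}$ we have $\|F\|\le C$ and $\|F_t\|\le CN^2$. Also $F(0)=0$ and $F(T)=\sum_i\phi_i\,g_i\cdot Y$. Apply Lemma \ref{cover} for the kernel $m'$, with $\eta=Ca$ and with $E$ the set of all cells. We obtain at most $\exp(N^{d+3})$ classes, within which $w=y-\tilde y$ satisfies $\|w\|_{r+2Mh,T}\le CNa$.

For $v$ with zero initial value, the interior estimate for the heat equation reads
$$\|v_t\|_{L^2((0,T)\times Q_\rho)}+\sup_t\|v(t)\|_{H^1(Q_\rho)}\le CN^2\big(\|v\|+\|v_t-\Delta v\|\big),$$
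with the norms on the right taken over $(0,T)\times Q_{\rho+h}$. Apply it to $w$. Then apply it, through backward difference quotients, to $w_t$, which satisfies $(\partial_t-\Delta)w_t=m'*w_t+a(F-\tilde F)_t$. This gives $\|w_t(T)\|_{H^1(Q)}\le CN^5a$. The equation at time $T$ therefore has the form
$$(F-\tilde F)(T)=\xi-a^{-1}\Delta w(T)\ \text{ in }Q,\qquad\|\xi\|_{H^1(Q)}\le CN^5,\qquad\|w(T)\|_{L^2(Q)}\le2a^2.$$
Test it with $k^d\phi_i$, and put $v_i=k^d\int\phi_i^2\tilde Y\in\R^n$. Since $\int\phi_i=0$, Poincar\'e's inequality gives
\begin{equation}\label{convclose}
k^{-d}\sum_{q_i\subset Q}|(g_i-\tilde g_i)\cdot v_i|^2\le C\big(N^{10}k^{-2}+k^4a^2+\|W\|_{L^2(Q)}^2\big)\le CN^{10}k^{-2}.
\end{equation}

Fix $(\tilde g,\tilde y)$ in the class. We have $\sum_{q_i\subset Q}\|\tilde Y-v_i\|^2_{L^2(q_i)}\le Ck^{-2}$, and $|\tilde Y|>N^{-2}$ on a subset of $Q$ of measure at least $N^{-d}/4$. Hence the set $I$ of indices with $q_i\subset Q$ and $|v_i|\ge N^{-2}/2$ has at least $k^dN^{-d}/8$ elements. By (\ref{convclose}), at least half of the $i\in I$ satisfy
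$$|(g_i-\tilde g_i)\cdot v_i|\le k^{-1/2}.$$
These events are independent. By Lemma \ref{small}, each has probability at most $CN^3k^{-1/2}\le1/16$. So the class lies in a set of probability at most $2^{\#I}16^{-\#I/2}=2^{-\#I}$. The sum of these bounds over classes, radii and levels is finite, and the claim follows.
\end{proof}

\begin{remark}\label{gap}
The hypotheses of \cite[Theorem 2.1]{KPJ} hold for $A=-\Delta$, the control operator $1_\omega$ and any smooth scalar kernel. If $\omega$ is not dense, its conclusion thus fails for almost every such kernel. The last step of the proof there uses the strong convergence $\delta(\delta+\Gamma)^{-1}\to0$, where $\Gamma$ is the memoryless Gramian. It is applied to a vector that depends on $\delta$, which strong convergence does not allow.
\end{remark}

\section{Existence of approximate controls and their cost}

In this section (A3) holds and $b$ varies in a bounded subset of $\cG^\sigma(\cO)$. By maximal regularity, $y=P_b^{-1}F$ satisfies
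\begin{equation}\label{maxreg}
\|y_t\|+\|y\|_{L^2(0,T;H^2)}+\sup_t\|y(t)\|_{H^1}\le C\|F\|.
\end{equation}
For a bounded function $\chi\ge0$ on $(0,T)$ with integral one, let $\Lambda_\chi z$ be the value at time $T$ of $P_b^{-1}(\chi(t)z(x))$. By Duhamel's formula, $\|\Lambda_\chi z\|\le C\|z\|$, and
\begin{equation}\label{impulse}
\|\Lambda_\chi z-z\|\le C\sqrt\epsilon\,\|z\|_{H^1}\qquad\text{if }z\in H^1_0(\Omega),\ \operatorname{supp}\chi\subset[T-\epsilon,T].
\end{equation}

\begin{lemma}\label{gev}
Let $\sigma>1$, or let $\sigma=1$ and $b=0$. If $y\in\cW$, $P_by=0$ in $(0,T)\times D$ and $D'\Subset D$, then
$$\sup_t\|\partial^\alpha_xy(t)\|_{L^\infty(D')}\le C^{|\alpha|+1}(|\alpha|!)^\sigma\|y\|_{D,T}.$$
\end{lemma}
\begin{proof}
Take $Q_{2r}\subset D$ and an integer $l\ge1$. Put $h=r/l$ and $m_j(\rho)=\max_{|\alpha|=j}\|\partial^\alpha y\|_{\rho,T}$. Lemma \ref{cacc} is local, and difference quotients show that it applies to $\partial^\alpha y$. For $1\le j\le l$ it gives
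$$m_j(\rho)\le Cl\,m_{j-1}(\rho+h)+C\sum_{i=1}^j\binom ji\varrho^i\,i!^\sigma\,m_{j-i}(\rho+h).$$
Since $\binom jii!^\sigma\le l^{\sigma i}$, induction yields $m_j(2r-jh)\le(C'l^\sigma)^jm_0(2r)$. Take $j=l$. As $l$ is arbitrary, Sobolev's embedding gives the result.
\end{proof}

We call a family of functions \emph{Gevrey bounded} if $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!^\sigma$ uniformly. Values in Euclidean spaces of any dimension are allowed. If the functions are compactly supported in $(0,1)^d$, their Fourier truncations of degree $l$ have uniform error at most $C\exp(-cl^{1/\sigma})$.

\begin{lemma}\label{carl}
Let $\kappa>0$ and $\Phi=\tau|x|^{-\kappa}$. There are $\tau_0,c>0$ such that
$$\|e^\Phi(\partial_t+\gamma-\Delta)v\|^2\ge c\tau^3\|e^\Phi v\|^2$$
for all $\tau\ge\tau_0$, $\gamma\ge0$ and $v\in C_c^\infty(\R\times\{0<|x|<1\})$.
\end{lemma}
\begin{proof}
Put $w=e^\Phi v$, $r=|x|$ and $\ell=\kappa\tau r^{-\kappa-2}$. Then $\Phi''\ge-\ell I$ and $\Phi''(\nabla\Phi,\nabla\Phi)=(\kappa+1)\ell^3r^2$. The conjugated operator is $\mathcal S+\mathcal A$, where
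$$\mathcal S=-\Delta-\ell^2r^2+\gamma,\qquad\mathcal A=\partial_t+2\nabla\Phi\cdot\nabla+\Delta\Phi.$$
Integration by parts gives
$$2\langle\mathcal Sw,\mathcal Aw\rangle=\int4\Phi''(\nabla w,\nabla w)+\big(4(\kappa+1)\ell^3r^2-\Delta^2\Phi\big)w^2,$$
$$\int\ell|\nabla w|^2\le\langle\mathcal Sw,\ell w\rangle+\int\big(\ell^3r^2+\tfrac12\Delta\ell\big)w^2.$$
Since $\|\mathcal Sw\|^2-4\langle\mathcal Sw,\ell w\rangle\ge-4\|\ell w\|^2$, it follows that
$$\|(\mathcal S+\mathcal A)w\|^2\ge\int\big(4\kappa\ell^3r^2-4\ell^2-C\ell r^{-2}\big)w^2.$$
As $\ell r^2\ge\kappa\tau$, the first term dominates for large $\tau$.
\end{proof}

From now on in this section $1<\sigma<1+1/d$. Fix exponents
\begin{equation}\label{thetas}
\frac{\sigma d}{d+1}<\theta<\theta'<\theta''<1,
\end{equation}
and for a large integer $L$ put
$$\gamma=L^{\theta'},\qquad\lambda=L^{\theta''},\qquad k=\lceil L^\sigma\rceil.$$
Note that $\theta>1/2$ and $\sigma<2$. In the next three lemmas the control region is a ball $\omega=\omega_{8R}\Subset\Omega$, and $\omega_r$ denotes the concentric ball of radius $r$. We first find many controls that are felt at every small ball.

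\begin{lemma}\label{visible}
Let $Z_0\subset\Omega\setminus\overline{\omega_{2R}}$ be compact. There are subspaces $\cU_L\subset L^2((0,T)\times\omega_{2R})$, independent of $b$ and of finite dimension at least $cL^{\theta(d+1)}$, such that
$$\|y_u\|_{L^2((0,T/3)\times\{|x-x_0|<L^{-2}\})}\ge e^{-C\gamma}\|u\|\qquad(u\in\cU_L,\ x_0\in Z_0).$$
\end{lemma}
\begin{proof}
Use coordinates $x=(x_1,x')$ with origin at the centre of $\omega$. For $d=1$ the variable $x'$ is absent. Put $N=L^\theta$ and $h=c_0/N$, where $c_0$ is a small constant. Disjointly supported bumps span a space of dimension at least $cN^{d+1}$ of smooth functions $F(t,x')$, supported in $(0,T/9)\times\{|x'|<R\}$, with
$$\|F_t\|\le N^2\|F\|,\qquad\|\nabla_{x'}F\|\le N\|F\|.$$
Let $\cU_L$ consist of the controls $u=e^{\gamma t}f$ with $f=(2h)^{-1}1_{\{|x_1|<h\}}F$. They are supported in the plate $\Sigma=\{|x_1|\le h,\ |x'|\le R\}$.

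Normalize $\|F\|=1$. Let $\vartheta(t)$ be smooth and nonincreasing, equal to $1$ for $t\le2T/9$ and to $0$ for $t\ge T/3$. Extend $v=\vartheta e^{-\gamma t}y_u$ by zero. In $\R\times\Omega$,
\begin{equation}\label{veq}
v_t+\gamma v-\Delta v=f+f_1+f_2,\qquad\|f_1(\cdot,x)\|\le C\|v(\cdot,x)\|,\qquad\|f_2\|\le e^{-c\gamma}.
\end{equation}
Here $f_1$ is the memory term, and its bound holds because $\vartheta e^{-\gamma t}$ is nonincreasing. The last term is $f_2=\vartheta'e^{-\gamma t}y_u$.

\emph{Step 1: $v$ is not small next to the plate.} Put $\Theta(x_1)=\|v(\cdot,x_1,\cdot)\|_{L^2(\R\times\{|x'|<R\})}$. The Cauchy--Schwarz inequality and the energy identity give
$$|\Theta(x_1)-\Theta(\xi)|\le|x_1-\xi|^{1/2}\|\nabla v\|,\qquad\|\nabla v\|^2\le\max_{|x_1|\le h}\Theta(x_1)+\|f_2\|^2.$$
Since $\Theta(1)=0$, it follows that $\|v\|+\|\nabla v\|\le C$.

Suppose that $\Theta(\xi)\le h$ for some $|\xi|\le5h$. The same two inequalities then give $\|\nabla v\|\le3\sqrt h$, and $\Theta\le C\sqrt{c_0}/N$ on $[-1/N,1/N]$. Test (\ref{veq}) with $F(t,x')\phi(Nx_1)$, where $\phi\in C_c^\infty(-1,1)$ equals $1$ on $[-1/2,1/2]$. As $\gamma\le N^2$, we obtain
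$$1\le CN\max_{|x_1|\le1/N}\Theta(x_1)+CN^{1/2}\|\nabla v\|+o(1)\le C\sqrt{c_0}+o(1),$$
with $C$ independent of $c_0$. This is false for small $c_0$. Hence $\Theta>h$ on $[-5h,5h]$.

\emph{Step 2: a three-cylinder inequality.} Let the ball with centre $x_*$ and radius $r_2$ lie in $\Omega\setminus\Sigma$. Let $[v]_r$ be the norm of $v$ in $L^2(\R\times\{|x-x_*|<r\})$. Fix $\kappa>0$ with $\theta+2\kappa<\theta'$. For $0<\rho\le r_1<r_2$ and $\tau\ge C$, we claim that
\begin{equation}\label{three}
[v]_{r_1}\le C\rho^{-2}e^{C\tau\rho^{-\kappa}}\big([v]_\rho+e^{-c\gamma}\big)+C(r_2-r_1)^{-2}e^{-c\tau(r_2-r_1)}.
\end{equation}
Take a radial cutoff equal to $1$ between the radii $\rho/2$ and $(r_1+r_2)/2$, and supported between $\rho/4$ and $r_2$. By (\ref{maxreg}) and density, Lemma \ref{carl} applies to its product with $v$. The term $f_1$ is absorbed, because the weight does not depend on time. The outer commutator is bounded using $\|v\|+\|\nabla v\|\le C$. For the inner one, the local energy identity gives $[\nabla v]_{\rho/2}\le C\rho^{-1}[v]_\rho+C\|f_2\|$. Dividing by $\exp(\tau r_1^{-\kappa})$ proves (\ref{three}).

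\emph{Step 3: propagation.} Let $\Sigma_0=\{0\}\times\{|x'|\le R\}$ and $\Sigma_\pm=\{\pm R\}\times\{|x'|\le R\}$. Each component of $\Omega\setminus\Sigma_0$ contains $\Sigma_+$ or $\Sigma_-$. Given $x_0\in Z_0$, choose the sign so that $\Sigma_\pm$ lies in the component of $x_0$. By compactness there is a fixed small $\rho_0>0$ with the following property. Every point of $\Sigma_\pm$ is joined to $x_0$ by a chain of boundedly many points, with steps at most $\rho_0$, which stay at distance at least $4\rho_0$ from $\partial\Omega\cup\Sigma_0$.

The slab $\{4h<\pm x_1<5h,\ |x'|<R\}$ is covered by $O(N^{d-1})$ balls of radius $R-3h$ centred on $\Sigma_\pm$. By Step 1, one of them has $[v]_{R-3h}\ge N^{-C}$. Apply (\ref{three}) at its centre, with
$$(\rho,r_1,r_2)=(\rho_0,\,R-3h,\,R-h)$$
and with $\tau$ a large multiple of $N\log N$. Since $N\log N=o(\gamma)$, this gives $[v]_{\rho_0}\ge\exp(-CN\log N)$. The radii $(\rho_0,2\rho_0,3\rho_0)$ carry a bound of the same form along the chain to $x_0$. At $x_0$, the radii $(L^{-2},\rho_0,2\rho_0)$ then give
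$$[v]_{L^{-2}}\ge\exp(-CL^{2\kappa}N\log N)-e^{-c\gamma}\ge e^{-\gamma}.$$
Finally $|y_u|\ge|v|$ and $\|u\|\le e^{C\gamma}$.
\end{proof}

Fix a Gevrey cutoff $\zeta$ supported in $\cO\setminus\overline{\omega_{4R}}$, and put $Z=\{\zeta\ne0\}$. Let $Y^u$ be the vector of time samples (\ref{samples}) of $y_u$, now taken with
\begin{equation}\label{newN}
N=e^\lambda,\qquad n=\lfloor N^2T/2\rfloor.
\end{equation}
The next lemma divides by $Y^u$ approximately, using only frequencies of order $k$.

\begin{lemma}\label{div}
For each $u\in\cU_L$ with $\|u\|=1$ there is $p\in\cT_{3k}^n$ such that
$$|p|\le Ce^\lambda,\qquad|\zeta\,p\cdot Y^u|\le2,\qquad\|\zeta\,p\cdot Y^u-1_Z\|=o(1).$$
Here $o(1)$ tends to zero as $L\to\infty$, uniformly in $u$ and $b$.
\end{lemma}
\begin{proof}
Write $Y=Y^u$. By Lemma \ref{gev}, $Y$ is Gevrey bounded on a compact neighbourhood $Z_0$ of $\overline Z$.

\emph{Step 1: $Y$ is rarely very small.} Cover $Z$ by cubes $q\subset Z_0$ from a grid of mesh $2L^{-2}$. By (\ref{maxreg}),
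$$\|y_u\|_{L^2((0,T/3)\times q)}\le\|Y\|_{L^2(q)}+Ce^{-2\lambda}.$$
So Lemma \ref{visible} gives a unit vector $\xi\in\R^n$ with $\sup_q|\xi\cdot Y|\ge e^{-C\gamma}$. Let $l=\lceil\gamma\rceil$. Since $\sigma<2$ and $l=o(L)$, the Taylor polynomial $\pi$ of degree $l$ approximates $\xi\cdot Y$ on $q$ within $L^{-l}$.

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
$$\sup_q|\pi|\le(4d|q|/|S|)^l\sup_S|\pi|$$
for every polynomial $\pi$ of degree at most $l$ and every $S\subset q$ of positive measure. With $S=\{x\in q:|Y(x)|\le L^{-l}\}$ it yields $|S|\le C|q|/L$.

Put $w=c_1\zeta^2|Y|^2$, with $c_1>0$ fixed so that $w\le1/2$. Since $l\log L=o(\lambda)$, we have $w\ge e^{-o(\lambda)}$ on a subset of $Z$ of measure $|Z|-o(1)$.

\emph{Step 2: division.} For some integer $k'=O(\lambda^\sigma)=o(k)$, Fourier truncation gives $\hat w\in\cT_{k'}$ and $\hat Y\in\cT_{k'}^n$ with
$$|w-\hat w|+|c_1\zeta Y-\hat Y|\le e^{-2\lambda}.$$
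Take a singular value decomposition $\hat wv_i=s_if_i$ of multiplication by $\hat w$ from $\cT_k$ to $\cT_{k+k'}$. Thus $(v_i)$ is an orthonormal basis of $\cT_k$, the $f_i$ are orthonormal, and $s_i^2=\int\hat w^2v_i^2\le1$. Jensen's inequality, (\ref{christ}) and Step 1 give
$$\sum_i\log(1+e^{2\lambda}s_i^2)\ge d_k\int\log(1+e^{2\lambda}\hat w^2)\ge2\lambda d_k\big(|Z|-o(1)\big).$$
Each term on the left is at most $2\lambda+1$, and is at most $1$ when $s_i<e^{-\lambda}$. Hence $I=\{i:s_i\ge e^{-\lambda}\}$ has at least $d_k(|Z|-o(1))$ elements. Define
$$p_0=\frac1{d_{k+k'}}\sum_{i\in I}\frac{f_iv_i}{s_i},\qquad\text{so that}\qquad\hat wp_0=\frac1{d_{k+k'}}\sum_{i\in I}f_i^2.$$
By (\ref{christ}), $|p_0|\le e^\lambda$ and $0\le\hat wp_0\le1$. The integral of $\hat wp_0$ is at least $|Z|-o(1)$, while $\hat wp_0\le e^{-\lambda}$ outside $Z$. Therefore $\|\hat wp_0-1_Z\|=o(1)$. Take $p=p_0\hat Y$. Then $\zeta\,p\cdot Y=\hat wp_0+O(e^{-\lambda})$ uniformly.
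\end{proof}

\begin{lemma}\label{reach}
Fix $\omega$ and $\zeta$ as above, and $\delta>0$. Fix functions $0\le\chi_L\in C_c^\infty(T/2,T)$ with integral one, whose derivatives of each order grow at most polynomially in $L$. For almost every $b\in\cG^\sigma(\cO)$ there is $C_1$ with the following property. If $L\ge C_1$ and
\begin{equation}\label{adm}
z\in H_0^1(\Omega),\qquad|z|\le1,\qquad\|\nabla z\|\le L^\sigma/C_1,
\end{equation}
then some $u\in L^2((0,T)\times\omega)$ satisfies
$$\|u\|\le e^{C_1L},\qquad\|y_u(T)-\Lambda_{\chi_L}(1_Zz)\|\le2\delta.$$
\end{lemma}
\begin{proof}
For each large $L$ take an independent block (\ref{block}) with the samples (\ref{newN}), with $\chi=\chi_L$, with $g$ in the unit ball of $\cT_{4k}^n$, and with $a=e^{-C_0L}$. Since $\lambda=o(L)$, (\ref{semi}) shows that for one large constant $C_0$ the sum $\beta$ converges in every seminorm. Let $b=b^0+\beta$ with $b^0\in\cG^\sigma(\cO)$.

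Fix all blocks except the $L$th. This block reads the solution before time $T/2$ and acts after it. Hence neither $Y^u$ nor $\Lambda=\Lambda_{\chi_L}$ depends on its coefficient $g$. Put $\Omega'=\Omega\setminus\omega_{4R}$, and define $\cE_g:\cU_L\to L^2(\Omega')$ by $\cE_gu=y_u(T)|_{\Omega'}$. Then
\begin{equation}\label{affine}
\cE_gu=\cE_0u+a\,\Lambda(\zeta\,g\cdot Y^u)|_{\Omega'}.
\end{equation}
Put $r=ae^{-2L}$.

\emph{Step 1: the final states lie near a small space.} We claim that there is a subspace $V\subset L^2(\Omega')$, independent of $g$, such that
\begin{equation}\label{V}
\dim V\le CL^{\sigma d},\qquad\operatorname{dist}(\cE_gu,V)\le r^2\|u\|.
\end{equation}
Let $\|u\|=1$, and let $\zeta_1$ be a Gevrey cutoff supported in $\Omega$ and equal to $1$ near $\overline\cO\cup\overline\omega$. By Lemma \ref{gev} and a further cutoff around $\omega_{2R}$, the function $\zeta_1y_u(T)$ agrees on $\Omega'$ with a compactly supported Gevrey bounded function. So it lies within $r^2/3$ of the trigonometric polynomials of degree $CL^\sigma$.

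For $(1-\zeta_1)y_u(T)$, write $y_u(T)=\int_0^Te^{(T-t)\Delta}F(t)\,dt$. Here $\|F\|\le C$, and $F$ is supported in $\overline\cO\cup\overline\omega$. The Dirichlet heat kernel is bounded by the Gaussian. So, for a small constant $c_2$, the times $T-t\le c_2/L$ contribute at most $r^2/3$. The contribution of the other times lies within $r^2/3$ of $(1-\zeta_1)$ times the span of the Dirichlet eigenfunctions with eigenvalue at most $CL^2$. By Weyl's law there are $O(L^d)$ of these. This proves (\ref{V}).

\emph{Step 2: one test vector.} Let $\mathcal F$ be the set of unit vectors $\varphi\in L^2(\Omega')$ such that $\langle\Lambda(1_Zz),\varphi\rangle\ge\delta$ for some $z$ satisfying (\ref{adm}). This set does not depend on $g$. Fix such $\varphi$ and $z$. The Fourier truncation $\hat z\in\cT_k$ satisfies $\|z-\hat z\|\le1/C_1$.

Given a unit vector $u\in\cU_L$, take $p$ from Lemma \ref{div} and put $g^u=\hat zp\in\cT_{4k}^n$. Then
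$$\|g^u\|\le Ce^\lambda,\qquad\|\zeta\,g^u\cdot Y^u-1_Zz\|\le2/C_1+o(1).$$
For large $C_1$ it follows that $\langle\Lambda(\zeta\,g^u\cdot Y^u),\varphi\rangle\ge\delta/2$. By (\ref{affine}), the map $g\mapsto\cE_g^*\varphi\in\cU_L$ is affine. We have just shown that its linear part $S$ satisfies $\|S^*u\|\ge c\,ae^{-\lambda}$ for every unit $u\in\cU_L$. Since $\dim\cT_{4k}^n=e^{O(\lambda)}$, Lemma \ref{small} gives
$$\mathbb P\{\|\cE_g^*\varphi\|\le r\}\le\exp(-L\dim\cU_L).$$

\emph{Step 3: all test vectors.} Choose at most $\exp(CL^{1+\sigma d})$ elements of $\mathcal F$ whose projections onto $V$ are $r^2$-dense in the projection of $\mathcal F$. By (\ref{V}) and $\|\cE_g\|\le C$, each $\varphi\in\mathcal F$ has a chosen element $\varphi'$ with $\|\cE_g^*(\varphi-\varphi')\|\le Cr^2$ for all $g$. Hence $\|\cE_g^*\varphi\|\ge r/2$ on all of $\mathcal F$, except with probability at most
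$$\exp\big(CL^{1+\sigma d}-cL^{1+\theta(d+1)}\big).$$
By (\ref{thetas}), these probabilities are summable. So, almost surely, for all large $L$ and all $z$ satisfying (\ref{adm}),
$$\langle\Lambda(1_Zz),\varphi\rangle\le\delta\|\varphi\|+Cr^{-1}\|\cE_g^*\varphi\|\qquad(\varphi\in L^2(\Omega')).$$
By convex separation, there is $u\in\cU_L$ with $\|u\|\le C/r$ for which the error $f=y_u(T)-\Lambda(1_Zz)$ has norm at most $\delta$ on $\Omega'$.

\emph{Step 4: the error inside $\omega$.} By (\ref{maxreg}), $\|f\|_{H^1}\le e^{CL}$. Let $\phi\in C_c^\infty(\omega)$ satisfy $0\le\phi\le1$ and equal $1$ on $\omega_{4R}$. Add to $u$ the control $-\epsilon^{-1}1_{(T-\epsilon,T)}\phi f$, where $\epsilon=e^{-C'L}$ and $C'$ is large. By (\ref{impulse}), the new error is $(1-\phi)f+o(1)$, so its norm is at most $2\delta$. The new control has norm $e^{O(L)}$. Increasing $C_1$ completes the proof.
\end{proof}

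This brings us to the second main result.

\begin{theorem}\label{pos}
Assume (A3) and $1<\sigma<1+1/d$. For almost every $b\in\cG^\sigma(\cO)$, the following hold for every nonempty open set $\omega\subset\Omega$.
\begin{itemize}
\item[(i)] Problem (\ref{eq}) is approximately controllable at time $T$.
\item[(ii)] For every $\delta>0$ there is $C$ such that
$$\cC_\delta(z)\le\exp(Ck^{1/\sigma})$$
for all $k\ge1$ and all $z\in H^1_0(\Omega)$ that vanish outside $\cO$ and satisfy $|z|\le1$, $\|\nabla z\|\le k$.
\end{itemize}
\end{theorem}
\begin{proof}
For almost every $b$, Lemma \ref{reach} holds simultaneously for countably many choices of its data. We use all rational $\delta$, all rational balls, and for each ball a sequence of cutoffs whose sets $Z$ exhaust $\cO\setminus\overline{\omega_{4R}}$. Any control region contains arbitrarily small rational balls. So $|\cO\setminus Z|$ can be made as small as we wish. For $|z|\le1$ vanishing outside $\cO$,
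\begin{equation}\label{cut}
\|\Lambda_\chi(z-1_Zz)\|\le C|\cO\setminus Z|^{1/2},
\end{equation}
with $C$ independent of the ball, of $\zeta$ and of $\chi$.

For (ii), use $\chi_L(t)=L^5\psi(L^5(T-t))$. Under (\ref{adm}), estimate (\ref{impulse}) gives $\|\Lambda_{\chi_L}z-z\|\le CL^{\sigma-5/2}$, which tends to zero. Combine this with (\ref{cut}) and with Lemma \ref{reach} for an accuracy below $\delta/4$. Taking $L=\lceil Ck^{1/\sigma}\rceil$, with $C$ large, proves (ii).

For (i), use the constant sequences $\chi_L=\chi$, where $\chi$ runs through a countable family with dense span in $L^2(T/2,T)$. By Lemma \ref{reach} and (\ref{cut}), $\overline{\mathcal R_T}$ contains $\Lambda_\chi z$ for all $z\in C_c^\infty(\cO)$. Hence it contains $(P_b^{-1}F)(T)$ for every $F\in L^2((T/2,T)\times\cO)$.

Suppose that $y\in\cW$ solves the memoryless heat equation with a source in this space. Then $P_by$ lies in the same space, since $b=0$ outside $\cO$ and $y=0$ before time $T/2$. So $y(T)\in\overline{\mathcal R_T}$. These states are dense in $L^2(\Omega)$, because the heat equation is approximately controllable from any nonempty open set in any time \cite{FZ}.
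\end{proof}

\section{Application}

We compare the three situations on one family of targets. Assume (A3) and $\cO\not\subset\overline\omega$. Fix a nonzero $\phi\in C_c^\infty(\cO\setminus\overline\omega)$ with $|\phi|\le1$, and let
$$z_k(x)=\phi(x)\cos(kx_1),\qquad0<\delta<\|\phi\|/\sqrt2=\lim_{k\to\infty}\|z_k\|.$$

\begin{theorem}\label{app}
Under these assumptions the following hold for all large $k$. The constants and the range of $k$ may depend on $b$.
\begin{itemize}
\item[(i)] If $b=0$, then $\cC_\delta(z_k)\ge\exp(ck)$.
\item[(ii)] If $1<\sigma<1+1/d$, then for almost every $b\in\cG^\sigma(\cO)$,
$$\exp(ck^{1/\sigma})\le\cC_\delta(z_k)\le\exp(Ck^{1/\sigma}).$$
The lower bound holds for every $b\in\cG^\sigma(\cO)$.
\item[(iii)] If $\sigma>1+1/d$, then for almost every $b\in\cG^\sigma(\cO)$ the set $U_\delta(z_k)$ is empty.
\end{itemize}
\end{theorem}
\begin{proof}
Part (iii) follows from Theorem \ref{neg}(ii), and the upper bound in (ii) from Theorem \ref{pos}(ii). We prove the two lower bounds together, with $\sigma=1$ when $b=0$.

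Let $u\in U_\delta(z_k)$ and $l=\lceil\log(2+\|u\|)\rceil$. Convolving an indicator function $l$ times with a bump of width $c/l$ gives an Ehrenpreis cutoff $0\le\phi_l\le1$. It equals $1$ near $\operatorname{supp}\phi$, is supported in a fixed compact subset of $\cO\setminus\overline\omega$, and satisfies $|\partial^\alpha\phi_l|\le(Cl)^{|\alpha|}$ for $|\alpha|\le l$.

Put $f=\phi_ly_u(T)$. Then $\|f\|\le C$, and Lemma \ref{gev} gives $\|\partial_1^lf\|\le(Cl^\sigma)^l\|u\|$. By Plancherel's theorem and H\"older's inequality,
$$\|\partial_1f\|\le\|f\|^{1-1/l}\|\partial_1^lf\|^{1/l}\le Cl^\sigma.$$
One integration by parts now gives
$$c\le\|z_k\|(\|z_k\|-\delta)\le\langle y_u(T),z_k\rangle=\langle f,z_k\rangle\le Cl^\sigma/k.$$
Hence $l\ge ck^{1/\sigma}$, which is the required bound.
\end{proof}

\begin{remark}
The method of \cite{KPJ} takes the minimizer $u_\epsilon$ of
$$J_\epsilon(u)=\frac12\|u\|^2+\frac1{2\epsilon}\|y_u(T)-z_k\|^2.$$
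Comparison with $u=0$ and with the controls in $U_{\delta/2}(z_k)$ gives
$$\|u_\epsilon\|\le\epsilon^{-1/2}\|z_k\|,\qquad\|y_{u_\epsilon}(T)-z_k\|^2\le\epsilon\,\cC_{\delta/2}(z_k)^2+\delta^2/4.$$
So, for large $k$, accuracy $\delta$ requires $\log(1/\epsilon)\ge ck$ in case (i). In case (ii), a value of $\log(1/\epsilon)$ of order $k^{1/\sigma}$ is necessary and sufficient. In case (iii), no value of $\epsilon$ succeeds.
\end{remark}

\begin{remark}
We have not treated $\sigma=1+1/d$. The positive result is proved only under (A3), so the sharpness of the threshold is established only in that setting. For convolution kernels we have proved failure in the $C^\infty$ class, but we have not located a Gevrey threshold.
\end{remark}

\end{document}
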